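\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eql}{\stackrel{law}{=}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\begin{center}
{\Large\bf When do the weighted-Gini betas agree?\\[1mm]
A classification of insurance risks that admit a CAPM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent
\textbf{Abstract.}
The weighted insurance pricing model reduces to a capital asset pricing model (CAPM) when its weighted-Gini betas do not depend on the weight. We characterize the vectors of non-negative losses with finite means for which this happens on a non-negligible set of portfolios. Apart from bounded elliptical vectors there is exactly one further class. Its members are totally skewed stable vectors up to a random scaling of both sides, they have Pareto tails of index between one and two, and we construct them explicitly for every such index. If the betas are required to agree only at high levels of the conditional tail expectation, then, barring degeneracy, Pareto tails are still forced, now with any index above one. Their common value can be the classical beta only if that index is an even integer, at least four, and every such integer occurs.

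\section{Introduction}

The capital asset pricing model (CAPM) charges a risk $X$ for its part in an aggregate $Y$ through a single number,
\begin{equation}\label{beta}
\beta=\frac{\Cov[X,Y]}{\Cov[Y,Y]} .
\end{equation}
Insurance losses are non-negative, skewed, and often without a finite variance. For such risks, the weighted insurance pricing model (WIPM) of Furman and Zitikis (2017) replaces \eqref{beta} by the weighted-Gini beta
\begin{equation}\label{betaG}
\beta_G=\frac{\Cov[X,w\circ F_Y(Y)]}{\Cov[Y,w\circ F_Y(Y)]},
\end{equation}
where $F_Y$ is the distribution function of $Y$ and the weight $w$ expresses an attitude to risk. The basic example is $w_{\mathrm{CTE}}(t)=\mathbf{1}\{t>\nu\}$, which belongs to the conditional tail expectation (CTE) at the level $\nu\in(0,1)$.

When the regression of $X$ on $Y$ is linear, all weights give the same beta and the WIPM becomes a CAPM. Gribkova and Zitikis (2017) developed large-sample inference for the difference $\Delta=\beta_G-\beta$, so that this can be checked on data. Behind their test lies a structural question: for which joint distributions of losses can the betas agree at all? Agreement for one particular aggregate is easy to arrange, for instance for a sum of independent gamma risks with a common scale (see also Furman et al., 2018). Portfolio design and capital allocation, however, need it to survive changes of the exposures.

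Two classes with this property are well known. The first consists of the elliptical distributions. Under finite variances, and with short positions allowed, they are the only ones (e.g., Hardin, 1982; Chamberlain, 1983; Eaton, 1986). The second consists of the symmetric or totally skewed stable distributions and their scale mixtures (e.g., Fama, 1971; Hardin et al., 1991). Neither class contains an unbounded non-negative loss with a finite mean: a non-negative elliptical variable is bounded, and a non-degenerate stable variable with a finite mean takes arbitrarily large negative values. The same conflict arises in finance under limited liability (e.g., Berk, 1997). Skewed extensions of elliptical distributions lead to models with additional funds (Framstad, 2026).

Without variances, the question is related to Eaton's (1981) problem of describing the vectors all of whose linear forms have the same law up to scale; Framstad (2015) gives the portfolio theory of such vectors. They are necessarily symmetric. Complete descriptions are available for special scale functions (e.g., Cambanis et al., 1983), while general results restrict the scale function and not the law (Koldobsky, 2009; and references therein). We show that the one-sided problem posed by insurance is rigid enough to be solved, and that it has solutions outside the two classes above.

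Section \ref{sect-2} states the results, first for all weights and then for high CTE levels only, and ends with their consequence for the estimator of $\Delta$. Section \ref{sect-3} contains the proofs and Section \ref{sect-4} a summary. We write $\eql$ for equality in law, with the convention that the factors of a product in such an identity are independent. Furthermore, $x_\pm=\max\{\pm x,0\}$, $\E[\,\cdot\,;A]$ is the expectation over the event $A$, complex powers are principal, and $c$ stands for finite constants that need not be the same at each occurrence.

\section{Main results}
\label{sect-2}

Let $\X=(X_1,\dots,X_d)$, $d\ge2$, be the losses of $d$ business lines per unit of exposure. Throughout we assume:
\begin{enumerate}[(A1)]
\item the means $\E[X_j]$ are finite, and $\X$ is not concentrated on a hyperplane;
\item $\E[e^{-tX_j}]<\infty$ for all $j$ and all $t>0$.
\end{enumerate}
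Assumption (A2) is automatic for non-negative losses. A \emph{portfolio} is a vector $a\in(0,\infty)^d$. Its loss is $Y_a=a\cdot\X$, and we put $\xi=\X-\E[\X]$ and $\eta_a=a\cdot\xi$. We call $a$ \emph{weight-free} if, for each $j$, the beta \eqref{betaG} of $X_j$ on $Y_a$ is the same for all CTE weights for which its denominator is not zero.

For $\alpha\ge1$ and a probability measure $\Lambda$ on the simplex $\{s\in[0,1]^d:\sum_js_j=1\}$, let
\begin{equation}\label{psi}
\Psi(a)=\int(a\cdot s)^\alpha\,\Lambda(\dd s).
\end{equation}
When $1<\alpha<2$, let $\mathbf{S}$ be the totally skewed stable vector with $\E[e^{-z\cdot\mathbf{S}}]=e^{\Psi(z)}$ whenever all $\re z_j\ge0$, and let $S_0$ be the stable variable with $\E[e^{-tS_0}]=e^{t^\alpha}$. Finally, let $M$ have the conditional law of $-S_0$ given $S_0<0$, which is known as the Mittag-Leffler law of index $1/\alpha$.

\begin{theorem}\label{thm-1}
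The following statements are equivalent.
\begin{enumerate}[{\rm (i)}]
\item The set of weight-free portfolios is not Lebesgue-null.
\item For every portfolio $a$ and every $j$, the regression of $X_j$ on $Y_a$ is linear, so that all weights give the same beta.
\item There are a random variable $Z$ and a positive function $N$ such that $\eta_a\eql N(a)Z$ for every portfolio $a$.
\item Either $\X$ is elliptical, or there are $\alpha\in(1,2)$, a measure $\Lambda$ whose support spans $\mathbb{R}^d$, and a random variable $R\ge0$ such that
\begin{equation}\label{rep}
M\,(\X-\E[\X])\eql R\,\mathbf{S}.
\end{equation}
\end{enumerate}
\end{theorem}

Under (iii), all risk-averse agents rank portfolios with equal means in the same way, so $N$ takes over the role of the standard deviation. For finite variances the theorem is a variant of the classical results cited above. Its substance is the case of infinite variance, in which nothing is assumed about the form of the right tails. Assumption (A2) cannot be dropped: independent symmetric stable lines of index in $(1,2)$ satisfy (iii) but not (iv).

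We say that $\X$ is of \emph{Pareto type} when \eqref{rep} holds. To explain the name, put $\vartheta=\pi(\alpha-1)$, and let $V$ be the random variable that equals $-1$ with probability $1/\alpha$ and has the remaining mass spread over $(0,\infty)$ with the density
\begin{equation}\label{V}
\frac{\sin\vartheta}{\pi}\,\frac{x^{\alpha-1}}{1+2x^\alpha\cos\vartheta+x^{2\alpha}} .
\end{equation}
This density is familiar from the theory of univariate stable laws and Mittag-Leffler functions (e.g., Zolotarev, 1986; Simon, 2010).

\begin{theorem}\label{thm-2}
If $\X$ is of Pareto type, then $\eta_a\eql\Psi(a)^{1/\alpha}RV$ for every portfolio $a$. All weighted-Gini betas of $X_j$ on $Y_a$ are equal to
\begin{equation}\label{common}
b_j(a)=\frac{1}{\Psi(a)}\int s_j\,(a\cdot s)^{\alpha-1}\,\Lambda(\dd s).
\end{equation}
Moreover, $\PP(Y_a<\E[Y_a])=\alpha^{-1}\PP(Y_a\ne\E[Y_a])$ and
\begin{equation}\label{tail}
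\lim_{y\to\infty}y^\alpha\,\PP(Y_a>y)=\frac{\sin\vartheta}{\pi}\,\E\big[(\E[Y_a]-Y_a)_+^\alpha\big]\in(0,\infty).
\end{equation}
\end{theorem}

Hence unbounded non-negative losses admit a CAPM only when the classical beta does not exist. If such losses have finite variances then, whatever their dependence, almost every portfolio has a line and a CTE level with $\Delta\ne0$. Note also that, for a vector of Pareto type, both the index and the size of the tail are determined by the outcomes that do not exceed the mean.

The vector $\mathbf{S}$ is itself of Pareto type, so every pair $(\alpha,\Lambda)$ in (iv) occurs under (A1) and (A2). It remains to see that the class contains non-negative vectors. For $0<\theta<\pi$, define
\[
H(\theta)=-\frac{\sin(\alpha\theta)}{(\sin\theta)^{1/\alpha}\,\big(\sin((\alpha-1)\theta)\big)^{1-1/\alpha}} .
\]

\begin{theorem}\label{thm-3}
Let $1<\alpha<2$, and let $\Lambda$ put masses $\lambda_1,\dots,\lambda_m>0$ at points $s^{(1)},\dots,s^{(m)}$ that span $\mathbb{R}^d$. Let $(D_1,\dots,D_m)$ be uniform on the unit simplex and $\Theta_1,\dots,\Theta_m$ uniform on $(0,\pi)$, the vector and the $m$ angles being independent. Then, for every $\mu\in\mathbb{R}^d$,
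\begin{equation}\label{example}
\X=\mu+\sum_{l=1}^m\lambda_l^{1/\alpha}D_l^{1-1/\alpha}H(\Theta_l)\,s^{(l)}
\end{equation}
is of Pareto type, with mean $\mu$ and parameters $\alpha$ and $\Lambda$. It is non-negative whenever $\mu_j\ge\alpha(\alpha-1)^{1/\alpha-1}\big(\int s_j^\alpha\,\Lambda(\dd s)\big)^{1/\alpha}$ for all $j$.
\end{theorem}

The vectors \eqref{example} are skewed, heavy-tailed and bounded below, so they are neither elliptical nor scale mixtures of stable vectors. They arise by removing a gamma factor from $\mathbf{S}$, just as the uniform law on a sphere arises from the Gaussian law. Dirichlet weights play a similar part in Cambanis et al.\ (1983), and univariate factorizations of this kind appear in Hasebe et al.\ (2020). Finitely supported measures are weakly dense, but we do not know whether every $\Lambda$ occurs for a non-negative vector, nor exactly which laws of $R$ are compatible with a given $\Lambda$.

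Regulators use only high CTE levels, and one might expect agreement at those levels to leave the tails unrestricted. The next theorem shows that it does not. Let $U$ be any non-empty open convex set with compact closure in $(0,\infty)^d$.

\begin{theorem}\label{thm-4}
Let $\X$ be non-negative, with support not contained in the union of a bounded set and a straight line. Suppose there is $\nu_0<1$ such that, for each $a\in U$ and each $j$, the CTE beta of $X_j$ on $Y_a$ is the same at all levels $\nu\in(\nu_0,1)$.
\begin{enumerate}[{\rm (i)}]
\item There are $\alpha>1$, $\kappa>0$, and a measure $\Lambda$ that is not a point mass such that, for $a\in U$, the common betas are given by \eqref{common} and $y^\alpha\,\PP(Y_a>y)\to\kappa\Psi(a)$ as $y\to\infty$.
\item If the variances are finite and the common betas equal the classical ones on $U$, then $\alpha\in\{4,6,8,\dots\}$.
\end{enumerate}
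Conversely, for every $d\ge2$ and every $U$, each pair $(\alpha,\Lambda)$ in {\rm(i)} and each $\alpha$ in {\rm(ii)} occurs.
\end{theorem}

To illustrate (ii), let a shock $K$ hit the first of two lines, the second one, or both, each with probability $1/3$. Suppose that $K$ is centered, bounded below, and independent of the lines it hits, with $\PP(K>y)=cy^{-4}$ for large $y$. With $q(a)=a_1^2+a_1a_2+a_2^2$ we have
\[
a_1^2+a_2^2+(a_1+a_2)^2=2q(a),\qquad a_1^4+a_2^4+(a_1+a_2)^4=2q(a)^2 .
\]
Thus the classical betas and the betas \eqref{common} are both given by $\nabla q/(2q)$, and $\Delta=0$ at all high levels. By Theorem \ref{thm-4}, no non-degenerate dependence structure achieves this with tails of index $3$ or $5$, or with lognormal or gamma tails. Integer indices are also exceptional in Cram\'er--Wold theorems for regular variation (e.g., Boman and Lindskog, 2009), but there the power tails are assumed, whereas here they are derived.

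We finally return to estimation. Given $n$ independent copies of $(X_j,Y_a)$, let $\widehat\beta_n$ be the least squares slope, and let $\widehat\beta_{G,n}$ be the ratio \eqref{betaG} computed from sample covariances, with $F_Y$ replaced by $n/(n+1)$ times the empirical distribution function. The statistic of Gribkova and Zitikis (2017) is $\widehat\Delta_n=\widehat\beta_{G,n}-\widehat\beta_n$.

\begin{theorem}\label{thm-5}
Let $\X$ be of Pareto type, and let $w$ be continuous on $[0,1]$ and give a non-zero denominator in \eqref{betaG}. Then $\widehat\beta_{G,n}\to b_j(a)$ almost surely, whereas $\widehat\beta_n$ and $\widehat\Delta_n$ converge in law to non-degenerate limits.
\end{theorem}

For unbounded non-negative losses, therefore, $\widehat\Delta_n$ fails to vanish in the very models in which the CAPM holds, and one should compare weighted-Gini betas with each other instead. The common beta is easy to estimate in these models. The observations with $Y_a\le y$ are bounded and obey the same linear regression, so for any sufficiently large fixed $y$ their least squares slope is $n^{1/2}$-consistent.

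\section{Proofs}
\label{sect-3}

We use the notation $\iota=(1,\dots,1)$, $T=\iota\cdot\xi$, and $B=\sum_j(\xi_j)_-$. Thus $\sum_j|\xi_j|=T+2B$. By (A2) and H\"older's inequality, $B$ has all exponential moments.

\subsection{Proof of Theorem \ref{thm-1}}

Let $\mathbb{T}=\{z\in\mathbb{C}^d:\re z_j>0\text{ for all }j\}$ and $L(z)=\E[e^{-z\cdot\xi}]$. Since $|e^{-z\cdot\xi}|\le\exp(B\max_j\re z_j)$, the function $L$ is holomorphic on $\mathbb{T}$ and continuous on its closure. For a portfolio $a$, the variable $\eta_a$ is centered and non-degenerate. Hence $t\mapsto L(ta)$ increases from $1$ to $\infty$ on $(0,\infty)$, with a positive derivative. The four lemmas used below are proved in Section \ref{aux}.

\subsubsection{From betas to a scale family}
\label{scale}

Clearly (ii) implies (i). To show that (i) implies (iii), let $a$ be weight-free, with vector of betas $b(a)$. For any variable $Y$, the events $\{F_Y(Y)>F_Y(y)\}$ and $\{Y>y\}$ differ by a null set. Therefore
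\begin{equation}\label{moment}
\E[\xi-b(a)\eta_a;\ \eta_a>y]=0
\end{equation}
for all real $y$, the cases in which the event has probability $0$ or $1$ being trivial. This means that $\E[\xi\mid\eta_a]=b(a)\eta_a$. Consequently, $\nabla L(ta)=-\E[\xi e^{-t\eta_a}]$ is a multiple of $b(a)$ for every $t>0$, and so
\begin{equation}\label{parallel}
\partial_jL(ta)\,\partial_kL(a)=\partial_kL(ta)\,\partial_jL(a)\quad\text{for all }j,k.
\end{equation}
For fixed $t$, both sides are real-analytic in $a$. As they agree on a set that is not null, they agree for all portfolios.

Define $N(a)>0$ by $L(a/N(a))=2$. The function $N$ is smooth by the implicit function theorem. Differentiating its definition shows that $\nabla L(a/N(a))$ is orthogonal to the partial derivatives of the map $a\mapsto a/N(a)$. This gradient is not zero, so by \eqref{parallel} the same orthogonality holds for $\nabla L(ta/N(a))$. Hence $L(ta/N(a))$ does not depend on $a$, for any $t>0$. The uniqueness theorem for Laplace transforms gives (iii).

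Next assume (iii), and put $f(t)=\E[e^{-tZ}]$. Then $L(ta)=f(tN(a))$, and $N=f^{-1}\circ L$ is smooth. Comparing the derivatives in $a$ and in $t$, we obtain $\E[(\xi-b(a)\eta_a)e^{-t\eta_a}]=0$ for all $t>0$, where
\begin{equation}\label{gradient}
b(a)=\nabla N(a)/N(a).
\end{equation}
The uniqueness theorem now gives $\E[\xi\mid\eta_a]=b(a)\eta_a$, which is (ii).

We also check here that (iv) implies (iii). This is standard for elliptical vectors. Under \eqref{rep}, we have $M\eta_a/\Psi(a)^{1/\alpha}\eql RS_0$ for all portfolios, and Lemma \ref{lem-cancel} yields (iii) with $N=\Psi^{1/\alpha}$.

\subsubsection{From a scale family to the representation}
\label{core}

Assume (iii), normalized so that $N(\iota)=1$ and $Z=T$. The function $N$ is not linear. Indeed, $N(a)=a\cdot v$ would give $L(a)=\E[e^{-(a\cdot v)T}]$ and thus $\xi\eql Tv$, contrary to (A1).

If the variances are finite, then $N^2$ is a non-negative quadratic form. Otherwise, Lemma \ref{lem-shape} gives $N^\alpha=\Psi$ for some $\Lambda$ and some $\alpha\in[1,2]$. Since $N$ is not linear, two cases remain:
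\begin{enumerate}[(a)]
\item $N(a)^2=a^\top Qa$, where $Q$ is non-negative definite of rank at least two. In this case we write $\alpha=2$ and $\Psi(z)=z^\top Qz$.
\item $N^\alpha=\Psi$ as in \eqref{psi}, where $1<\alpha<2$ and $\Lambda$ is not a point mass.
\end{enumerate}
In both cases $\Psi$ is holomorphic on $\mathbb{T}$, continuous on its closure, and homogeneous of degree $\alpha$. The proof turns on the existence of $z_0\in\mathbb{T}$ with
\[
\Psi(z_0)=0,\qquad\nabla\Psi(z_0)\ne0 .
\]
In case (a), take $z_0=\iota+\ii v$ with $\iota^\top Qv=0$ and $v^\top Qv=1$. In case (b), use Lemma \ref{lem-zero}.

We claim that there is an \emph{entire} function $F$ such that
\begin{equation}\label{entire}
L(z)=F(\Psi(z))\quad\text{on the closure of }\mathbb{T}.
\end{equation}
For portfolios we have $L=f(\Psi^{1/\alpha})$. The identities $\partial_jL\,\partial_k\Psi=\partial_kL\,\partial_j\Psi$ therefore hold on $(0,\infty)^d$, and hence on $\mathbb{T}$. It follows that $L$ is constant along every smooth curve in $\mathbb{T}$ on which $\Psi$ is constant and $\nabla\Psi\ne0$.

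Choose holomorphic coordinates, the first of which is $\Psi$, that map a neighborhood $O\subset\mathbb{T}$ of $z_0$ onto a polydisc centered at the origin. On $O$, the function $L$ depends only on the first coordinate. Let $z(\omega)$, $|\omega|<\delta$, be the point with coordinates $(\omega,0,\dots,0)$, and for $t>0$ put
\[
F_t(\omega)=L\big(t\,z(t^{-\alpha}\omega)\big),\qquad|\omega|<\delta t^\alpha .
\]
For fixed $\omega$, we have $\Psi=\omega$ and $\nabla\Psi\ne0$ along the curve $t\mapsto t\,z(t^{-\alpha}\omega)$, by homogeneity. So $F_t(\omega)$ does not depend on $t$, and the functions $F_t$ are restrictions of one entire function $F$. Equation \eqref{entire} holds on $O$, hence on $\mathbb{T}$ by the identity theorem, and on the closure by continuity.

In case (a), equation \eqref{entire} gives $\E[e^{-\ii u\cdot\xi}]=F(-u^\top Qu)$ for $u\in\mathbb{R}^d$, and so $\X$ is elliptical.

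In case (b), Lemma \ref{lem-zero} shows that the values $\Psi(\ii u)$, $u\in\mathbb{R}^d$, fill the sector
\[
\Sigma=\{re^{\ii\theta}:\ r\ge0,\ \pi\alpha/2\le\theta\le2\pi-\pi\alpha/2\},
\]
which lies in the left half-plane. Since $F(\Psi(\ii u))$ is a characteristic function, $|F|\le1$ on $\Sigma$. Lemma \ref{lem-marginal} then gives $T\eql RV$ for some $R\ge0$. The same lemma, applied to the exponential function, gives $S_0\eql MV$. Hence $MT\eql RS_0$.

The functions $\E[F(M^\alpha\omega)]$ and $\E[\exp(R^\alpha\omega)]$ are continuous on $\Sigma$ and holomorphic inside it. At the boundary points $\omega=(\ii t)^\alpha$, $t\in\mathbb{R}$, they equal $\E[e^{-\ii tMT}]$ and $\E[e^{-\ii tRS_0}]$, and so they agree. By the reflection principle and the identity theorem, they agree on all of $\Sigma$. Taking $\omega=\Psi(\ii u)$, we see that $M\xi$ and $R\mathbf{S}$ have the same characteristic function. This is \eqref{rep}, and (A1) forces the support of $\Lambda$ to span $\mathbb{R}^d$. \hfill$\Box$

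\subsubsection{Four auxiliary lemmas}
\label{aux}

\begin{lemma}\label{lem-cancel}
Let $K>0$ satisfy $\E[K^{\epsilon}+K^{-\epsilon}]<\infty$ for some $\epsilon>0$. If $KW\eql KW'$ for real random variables $W$ and $W'$, then $W\eql W'$.
\end{lemma}

\begin{proof}
The function $t\mapsto\E[K^{\ii t}]$ is real-analytic and equals $1$ at zero, so its zeros are isolated. Dividing by it and using continuity, we find that $\E[|W|^{\ii t};\pm W>0]=\E[|W'|^{\ii t};\pm W'>0]$ for all real $t$. These Fourier transforms determine the laws.
\end{proof}

The lemma applies to $M$, which has a bounded density and a finite mean, and to powers of gamma variables.

\begin{lemma}\label{lem-shape}
Suppose that $\alpha:=\sup\{p:\E[|\xi|^p]<\infty\}$ is finite. Let $N$ be a positive function on a set of portfolios such that, for some $y_0\ge0$, the laws of $\eta_a/N(a)$ all agree on $(y_0,\infty)$. Then, for some $\Lambda$, the function $N^\alpha$ is proportional to $\Psi$ on that set.
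\end{lemma}

\begin{proof}
The moment $\E[T_+^p]$ is finite for $0<p<\alpha$ and infinite for $p>\alpha$. For $\epsilon\in(0,1)$, let $h(y)=\min\{y_+^{\alpha+\epsilon},Ky_+^{\alpha-\epsilon}\}$. The expectation $\E[h(T)]$ is finite and tends to infinity with the constant $K$. We can thus choose $K=K(\epsilon)$ so that
\begin{equation}\label{choice}
1+\E\big[((2+1/\epsilon)B)^{\alpha+\epsilon}\big]\le\epsilon\,\E[h(T)].
\end{equation}
Outside the event $G=\{\epsilon T>B\}$ we have $\sum_j|\xi_j|\le(2+1/\epsilon)B$. Hence, for each portfolio $a$,
\begin{equation}\label{off}
\E[h(\eta_a);G^c]\le\epsilon\,(\max\nolimits_ja_j)^{\alpha+\epsilon}\,\E[h(T)].
\end{equation}
Define $\Lambda_\epsilon(A)=\E[h(T);G,\ \xi/T\in A]/\E[h(T)]$. By \eqref{off}, this measure has mass between $1-\epsilon$ and $1$. It is carried by vectors whose coordinates sum to $1$ and whose negative parts sum to at most $\epsilon$. Along some sequence $\epsilon\to0$, it therefore converges weakly to a probability measure $\Lambda$ on the simplex.

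Fix a portfolio $a$. For small $\epsilon$, the ratio $\rho=\eta_a/T$ lies, on $G$, in an interval $[1/c,c]$ that does not depend on $\epsilon$. There we have $c^{-\epsilon}\rho^\alpha h(T)\le h(\eta_a)\le c^\epsilon\rho^\alpha h(T)$. Together with \eqref{off}, this gives
\[
\E[h(\eta_a)]/\E[h(T)]\to\Psi(a)
\]
along our sequence. Apply this to the portfolios $a/N(a)$. By assumption, the numerators for any two of them differ by at most $y_0^{\alpha+\epsilon}$, while the denominator tends to infinity by \eqref{choice}. Thus $\Psi(a/N(a))$ is a constant, and it is positive.
\end{proof}

\begin{lemma}\label{lem-zero}
Let $\alpha>1$, and let $v\in\mathbb{R}^d$ be such that $v\cdot s$ is not $\Lambda$-almost surely constant. Then
\[
q(\zeta):=\Psi(\zeta\iota+\ii v)=\int(\zeta+\ii\,v\cdot s)^\alpha\,\Lambda(\dd s)
\]
has a zero with $\re\zeta>0$. If $\alpha<2$, this zero is simple and $\{\Psi(\ii u):u\in\mathbb{R}^d\}=\Sigma$.
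\end{lemma}

\begin{proof}
For real $t$,
\[
q(\ii t)=A_+(t)e^{\ii\pi\alpha/2}+A_-(t)e^{-\ii\pi\alpha/2},\qquad A_\pm(t)=\int(t+v\cdot s)_\pm^\alpha\,\Lambda(\dd s),
\]
and $A_+(t)+A_-(t)>0$. Suppose that $\alpha$ is not an odd integer. Then $e^{\pm\ii\pi\alpha/2}$ are not opposite, so $q(\ii t)$ is never zero and stays in an angle of opening less than $\pi$. Traverse the boundary of a large half-disc in the right half-plane. Along the diameter, the argument of $q$ changes by less than $\pi$ in absolute value. Along the arc it increases by $\pi\alpha$, because $q(\zeta)/\zeta^\alpha$ is close to $1$ there and positive at both ends. The number of zeros inside, counted with multiplicity, is thus strictly between $(\alpha-1)/2$ and $(\alpha+1)/2$. It is at least one, and exactly one when $\alpha<2$.

If $\alpha\ge3$ is an odd integer, then $t\mapsto\int(t+v\cdot s)^\alpha\Lambda(\dd s)$ is a real polynomial of degree $\alpha$ whose derivative is positive on $\mathbb{R}$. It has a pair of non-real conjugate roots, one of which gives the required zero of $q$.

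Finally, let $\alpha<2$. Each $\Psi(\ii u)$ is a non-negative combination of $e^{\pm\ii\pi\alpha/2}$ and so lies in $\Sigma$. The curve $q(\ii t)$ runs from one edge of $\Sigma$ to the other without meeting zero. By homogeneity, all of $\Sigma$ is attained.
\end{proof}

\begin{lemma}\label{lem-marginal}
Let $1<\alpha<2$, and let $Z$ be integrable with $\E[e^{-\ii tZ}]=F((\ii t)^\alpha)$ for real $t$, where $F$ is entire and bounded on $\Sigma$. Then $Z\eql RV$, where $\PP(R=0)=\PP(Z=0)$ and $\PP(R\in A)=\alpha\,\PP(-Z\in A)$ for Borel sets $A\subset(0,\infty)$.
\end{lemma}

\begin{proof}
Fix $p\in(0,1)$ and put $m_\pm=\E[Z_\pm^p]$. Integrate $(F(\omega)-1)\omega^{-p/\alpha-1}$ along the two edges of $\Sigma$, this time taking $\arg\omega\in(0,2\pi)$. The two integrals are equal by Cauchy's theorem, since $F(\omega)-1$ is bounded on $\Sigma$ and is $O(\omega)$ at zero. To evaluate them, substitute $|\omega|=t^\alpha$ and use Fubini's theorem with
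\[
\int_0^\infty(e^{-\ii tx}-1)\,t^{-p-1}\,\dd t=\Gamma(-p)(\ii x)^p,\qquad x\in\mathbb{R}.
\]
After cancelling $\alpha\Gamma(-p)$, we obtain $m_++e^{-\ii\pi p}m_-=e^{-2\pi\ii p/\alpha}(m_++e^{\ii\pi p}m_-)$, that is,
\begin{equation}\label{mellin}
m_+=m_-\,\frac{\sin(\vartheta p/\alpha)}{\sin(\pi p/\alpha)} .
\end{equation}
Letting $p\downarrow0$ gives $\PP(Z>0)=(\alpha-1)\PP(Z<0)$, so the law of $R$ has total mass one. The classical integral
\[
\int_0^\infty\frac{y^\gamma\,\dd y}{1+2y\cos\vartheta+y^2}=\frac{\pi\sin(\gamma\vartheta)}{\sin(\pi\gamma)\sin\vartheta},\qquad0<\gamma<1,
\]
shows that the ratio of sines in \eqref{mellin} is $\alpha\E[V_+^p]$; as $p\downarrow0$, it also confirms that \eqref{V} has mass $1-1/\alpha$. Since $\E[R^p]=\alpha m_-$ and $\E[V_-^p]=1/\alpha$, we have $\E[(RV)_\pm^p]=m_\pm$ for all $p\in(0,1)$. The uniqueness theorem for Mellin transforms completes the proof.
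\end{proof}

\subsection{Proof of Theorem \ref{thm-2}}

By \eqref{rep} and the identity $S_0\eql MV$, we have $M\eta_a\eql M\,\Psi(a)^{1/\alpha}RV$. Lemma \ref{lem-cancel} removes the factor $M$. Formula \eqref{common} is \eqref{gradient} with $N=\Psi^{1/\alpha}$, and the identity for $\PP(Y_a<\E[Y_a])$ follows from $\PP(V<0)=1/\alpha$. Next,
\[
\E[(\eta_a)_-^\alpha]=\Psi(a)\,\E[R^\alpha]/\alpha ,
\]
and this is positive and finite by (A1) and (A2). By \eqref{V}, the function $y^\alpha\PP(V>y)$ is bounded on $(0,\infty)$ and tends to $\sin\vartheta/(\pi\alpha)$. Conditioning on $R$ and using dominated convergence, we obtain \eqref{tail}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-3}}

We use the representation of Chambers et al.\ (1976). In our normalization it says that $S_0\eql W_1^{1-1/\alpha}H(\Theta_1)$, where $W_1$ is standard exponential. Let $W$ be gamma distributed with shape $m$ and independent of everything else. Then $WD_1,\dots,WD_m$ are independent standard exponentials, and therefore
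\[
W^{1-1/\alpha}(\X-\mu)\eql\sum_{l=1}^m\lambda_l^{1/\alpha}S_l\,s^{(l)}\eql\mathbf{S},
\]
where the $S_l$ are independent copies of $S_0$. Hence $\X$ has mean $\mu$ and satisfies (A1). By Lemma \ref{lem-cancel}, statement (iii) of Theorem \ref{thm-1} holds with $N=\Psi^{1/\alpha}$.

The function $H$ is negative only for $\theta<\pi/\alpha$. As $(\sin x)/x$ decreases on $(0,\pi)$, for such $\theta$ we have $\sin(\alpha\theta)\le\alpha\sin\theta$ and $\sin(\alpha\theta)\le\frac{\alpha}{\alpha-1}\sin((\alpha-1)\theta)$. Thus $H\ge-\alpha(\alpha-1)^{1/\alpha-1}$. By H\"older's inequality,
\[
\sum_l\lambda_l^{1/\alpha}D_l^{1-1/\alpha}s^{(l)}_j\le\Big(\int s_j^\alpha\,\Lambda(\dd s)\Big)^{1/\alpha}.
\]
This proves the claim about non-negativity, and also (A2). Case (b) of Section \ref{core} now gives \eqref{rep} with the stated $\alpha$ and $\Lambda$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-4}}

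Changing the units of the lines turns $\Psi$ into a multiple of a function of the same form, so we may assume that $\iota\in U$. Every $\eta_a$ is bounded below and unbounded above, and $B$ is bounded.

\subsubsection{A scale family in the tail}

Choose $y_0\ge1$ such that $\PP(\eta_a\le y_0)>\nu_0$ for all $a\in U$. If $b(a)$ is the vector of common betas, then \eqref{moment} holds for $y\ge y_0$. Let $g$ vanish on $(-\infty,y_0]$ and have a bounded continuous derivative. It follows that
\begin{equation}\label{smooth}
\E[(\xi-b(a)\eta_a)\,g'(t\eta_a)]=0,\qquad a\in U,\quad0<t\le1.
\end{equation}
Fix one such function $g_0$ with $g_0'>0$ on $(y_0,\infty)$. The map $t\mapsto\E[g_0(t\eta_a)]$ starts at zero and has a positive derivative for $t>0$. With $\delta=\inf_{a\in U}\E[g_0(\eta_a)]>0$, the equation $\E[g_0(\eta_a/N(a))]=\delta$ thus defines a continuously differentiable function $N\ge1$ on $U$. Differentiating this equation and using \eqref{smooth} gives $\nabla N/N=b$. For every $g$ as above, the gradient of $a\mapsto\E[g(\eta_a/N(a))]$ then vanishes by \eqref{smooth}. So the laws of $\eta_a/N(a)$ agree on $(y_0,\infty)$. Put $y_1=y_0N(\iota)$ and then divide $N$ by $N(\iota)$. We arrive at $N(\iota)=1$ and
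\begin{equation}\label{tailscale}
\PP(\eta_a>N(a)y)=\PP(T>y),\qquad a\in U,\quad y\ge y_1 .
\end{equation}

Let $\mathcal{E}$ be the subspace of those $e\in\mathbb{R}^d$ for which $e\cdot\xi=0$ almost surely on $\{T>y_1\}$. Clearly $\iota\notin\mathcal{E}$. As $\xi$ is bounded on $\{T\le y_1\}$, the assumption on the support gives $\dim\mathcal{E}\le d-2$. We shall use the implication
\begin{equation}\label{flat}
\iota\pm e\in U\ \text{ and }\ N(\iota+e)=N(\iota-e)=1\quad\Longrightarrow\quad e\in\mathcal{E}.
\end{equation}
To prove it, take a convex function $g$ of linear growth that vanishes on $(-\infty,y_1]$ and is strictly convex on $(y_1,\infty)$. The variable $g(T+e\cdot\xi)+g(T-e\cdot\xi)-2g(T)$ has mean zero by \eqref{tailscale}. It is non-negative, and it is positive on $\{T>y_1,\ e\cdot\xi\ne0\}$, so this event is null.

In particular, $N$ is not linear on $U$, since $\mathcal{E}$ would then contain a hyperplane. In what follows, $m(p)=\E[T^p;T>y_1]$.

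\subsubsection{Light tails are impossible}

Suppose that all moments of $\xi$ are finite, and consider the homogeneous polynomials $P_k(z)=\E[(z\cdot\xi)^k]/m(k)$. Let $U_0\subset U$ be a closed ball with center $\iota$ and radius $r$. By \eqref{tailscale},
\[
|P_k(a)-N(a)^k|=\big|\E[\eta_a^k;\ \eta_a\le N(a)y_1]\big|/m(k)\le c^k/m(k),\qquad a\in U_0 .
\]
Since $T$ is unbounded, $m(k)^{1/k}\to\infty$. Hence $P_k^{1/k}\to N$ and
\begin{equation}\label{hankel}
|P_kP_{k+2}-P_{k+1}^2|^{1/k}\to0
\end{equation}
uniformly on $U_0$. A polynomial of degree $n$ that is bounded by $1$ on $U_0$ is bounded by $c^n$ on the unit sphere, by Chebyshev's growth inequality along lines through $\iota$. So \eqref{hankel} also holds uniformly on the unit sphere.

Choose a two-dimensional subspace that contains $\iota$ and meets $\mathcal{E}$ only at zero. For even $k$, the odd function $P_{k+1}$ vanishes at some unit vector $e_k$ of this subspace. By \eqref{hankel}, we can pick $l=l(k)\in\{k,k+2\}$ such that $P_l(e_k)^{1/l}\to0$. As $l$ is even, $P_l^{1/l}$ is a norm, and the triangle inequality gives $N(\iota\pm re_k)\to1$. By \eqref{flat}, any limit point of the $e_k$ lies in $\mathcal{E}$. This is a contradiction.

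\subsubsection{The tails are Pareto}

Lemma \ref{lem-shape} now applies and gives $N^\alpha=\Psi$ on $U$, where $\alpha$ is the abscissa of convergence of $m(p)$. Formula \eqref{common} follows from $b=\nabla N/N$. Since $N$ is not linear, $\alpha>1$ and $\Lambda$ is not a point mass. Take $v$ as in Lemma \ref{lem-zero}, and put
\[
\psi(\zeta)=\int(1+\zeta\,v\cdot s)^\alpha\,\Lambda(\dd s),\qquad\tau=v\cdot\xi/T .
\]
The variable $\tau$ is bounded on $\{T>y_1\}$. Let $r>0$ be so small that $4r|\tau|\le1$ on this event, $4r|v\cdot s|\le1$ on the simplex, and $\iota+\zeta v\in U$ for $\zeta\in I:=[-r,r]$. Let $\Omega$ be the union of the open upper half-plane and the disc $|\zeta|<2r$. The function $\psi$ is holomorphic on $\Omega$. Since $q(\zeta)=\zeta^\alpha\psi(\ii/\zeta)$ for $\re\zeta>0$, Lemma \ref{lem-zero} gives a zero of $\psi$ in $\Omega$, say of multiplicity $k$.

Let $\widetilde\Omega$ be the universal cover of $\Omega$ with the zeros of $\psi$ removed. It is conformally a disc. Fix a lift of $I$ and the branch of $\log\psi$ that is real on it. For $\zeta\in\widetilde\Omega$ and $\re p<\alpha$, define the holomorphic function
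\[
J(\zeta,p)=\E\big[T^p(1+\zeta\tau)^p;\ T>y_1\big]-m(p)\exp\big(p\,\alpha^{-1}\log\psi(\zeta)\big),
\]
and let $J_n(\zeta)$ be its Taylor coefficients at $p=0$. By Cauchy's estimates on the circle $|p|=1$, they are bounded on compact subsets of $\widetilde\Omega$, uniformly in $n$. For $\zeta\in I$ and $a=\iota+\zeta v$, equation \eqref{tailscale} gives
\[
J(\zeta,p)=\E\big[\eta_a^p\big(\mathbf{1}\{T>y_1\}-\mathbf{1}\{\eta_a>N(a)y_1\}\big)\big].
\]
Where the two indicators differ, $\eta_a$ lies in a fixed compact subset of $(0,\infty)$. Hence $|J_n|\le c^n/n!$ on $I$.

We now use the two-constants theorem (e.g., Ransford, 1995). If a holomorphic function is bounded by $1$ on a disc and by $\epsilon<1$ on a compact arc inside it, then its modulus at an interior point $\zeta$ is at most $\epsilon^{\gamma}$, where $\gamma>0$ depends only on $\zeta$, the disc and the arc. It follows that $|J_n(\zeta)|^{1/n}\to0$ at every $\zeta\in\widetilde\Omega$, so that $J(\zeta,\cdot)$ is entire. Take the point above $0$ that is reached by going once around the chosen zero of $\psi$. There $\log\psi=2\pi\ii k$, and we conclude that
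\[
m(p)\big(1-e^{2\pi\ii kp/\alpha}\big)\quad\text{extends to an entire function.}
\]
Thus $m$ is meromorphic in the plane, and its poles are real and simple. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence. So $\alpha$ is a pole.

The Wiener--Ikehara theorem (e.g., Korevaar, 2004) states that if $A$ is non-decreasing on $[0,\infty)$, if $\int e^{-zx}\,\dd A(x)$ converges for $\re z>1$, and if this transform minus $\kappa_0/(z-1)$ extends continuously to $\re z\ge1$, then $e^{-x}A(x)\to\kappa_0$. It applies, with some $\kappa_0>0$, to $A(x)=\E[T^{\alpha+1};\ y_1<T\le e^x]$, whose transform is $m(\alpha+1-z)$. Integration by parts then gives
\[
\PP(T>y)=\int_{(\log y,\infty)}e^{-(\alpha+1)x}\,\dd A(x)\sim\frac{\kappa_0}{\alpha}\,y^{-\alpha}.
\]
Together with \eqref{tailscale}, this proves (i).

For (ii), let $Q$ be the covariance matrix of $\X$, which is positive definite by (A1). As $v$ is not parallel to $\iota$, the quadratic $\chi(\zeta)=(\iota+\zeta v)^\top Q(\iota+\zeta v)$ has a simple zero in the upper half-plane. The assumption $b(a)=Qa/(a^\top Qa)$ gives
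\[
\psi'/\psi=(\alpha/2)\,\chi'/\chi
\]
on $I$, and hence on $\Omega$. Comparing residues at that zero, we see that $\alpha/2$ is an integer. By (i), the value $\alpha=2$ would make the variances infinite.

\subsubsection{The converse}

Let $K$ be centered and bounded below, with $\PP(K>y)=cy^{-\alpha}$ for large $y$. Let $\mathbf{v}$ be an independent, bounded, non-zero random vector in $[0,\infty)^d$, and put $\xi=K\mathbf{v}$. A shift makes this vector non-negative. For all sufficiently large $y$ and all $a\in U$,
\[
\E[\xi;\ \eta_a>y]=\frac{c\alpha}{\alpha-1}\,y^{1-\alpha}\,\E[\mathbf{v}(a\cdot\mathbf{v})^{\alpha-1}].
\]
The vector of CTE betas at all high levels is therefore $\alpha^{-1}\nabla\log\E[(a\cdot\mathbf{v})^\alpha]$. Taking $\mathbf{v}$ with law $\Lambda$ realizes (i). If the support of $\Lambda$ does not span $\mathbb{R}^d$, we restore (A1) by adding, on the event $\{K<0\}$, an independent vector that is uniform on the unit ball. This does not affect the tails.

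Now let $\alpha\ge4$ be even. The average of $(a\cdot v)^\alpha$ over unit vectors $v$ is proportional to $|a|^\alpha$. By Carath\'eodory's theorem, the same is true of $\E[(a\cdot\mathbf{v})^\alpha]$ for a unit vector $\mathbf{v}$ with finitely many values; this is Hilbert's identity (e.g., Reznick, 1992). Applying the Laplacian repeatedly shows that $\E[(a\cdot\mathbf{v})^2]$ is proportional to $|a|^2$. By changing signs we can put the values of $\mathbf{v}$ in an open half-space, and an invertible linear map then puts them in $[0,\infty)^d$. These operations keep $\E[(a\cdot\mathbf{v})^\alpha]^{1/\alpha}$ proportional to $\E[(a\cdot\mathbf{v})^2]^{1/2}$. The logarithmic gradient of the latter function is the vector of classical betas of $K\mathbf{v}$, and so (ii) is realized. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-5}}

As in Gribkova and Zitikis (2017), the Glivenko--Cantelli theorem and the uniform continuity of $w$ allow us to replace the empirical distribution function in $\widehat\beta_{G,n}$ by the true one. This needs only finite means, and the strong law of large numbers gives the first claim.

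For the second claim we use the criterion of Rva\v ceva (1962). For $0<\gamma<2$, suitably centered sums of $n$ independent copies of a vector $\mathbf{W}$, divided by $n^{1/\gamma}$, converge to a $\gamma$-stable law with L\'evy measure $\Pi$ if and only if $n\PP(n^{-1/\gamma}\mathbf{W}\in A)\to\Pi(A)$ for all $\Pi$-continuity sets $A$ bounded away from zero. When $\gamma<1$, the uncentered sums converge to the sum of the points of a Poisson process with intensity $\Pi$.

By Sections \ref{scale} and \ref{core}, equation \eqref{entire} holds with $F(\omega)=1+\kappa\omega+O(\omega^2)$. Here $\kappa>0$, because $F(t^\alpha)=\E[e^{-tT}]\ge1+t^2\E[T_-^2]/2$ and $2\alpha>2$. Since $F(\Psi(\ii u)/n)^n\to e^{\kappa\Psi(\ii u)}$, sums of $n$ copies of $\xi$, divided by $n^{1/\alpha}$, converge in law to $\kappa^{1/\alpha}\mathbf{S}$. The criterion therefore holds for $\xi$, with $\Pi$ proportional to $r^{-1-\alpha}\dd r\,\Lambda(\dd s)$ in the coordinates $x=rs$.

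The map $x\mapsto\big(x_j(a\cdot x),(a\cdot x)^2\big)$ is continuous and homogeneous of degree two. Hence the criterion holds for $(\xi_j\eta_a,\eta_a^2)$, with $\gamma=\alpha/2<1$ and the image of $\Pi$. Sums of $n$ copies of this pair, divided by $n^{2/\alpha}$, thus converge in law to a pair $(A_1,A_2)$ with $A_2>0$. Centering at the sample means changes these sums only by $O_{\PP}(n^{2/\alpha-1})$, and so $\widehat\beta_n$ converges in law to $A_1/A_2$.

If this ratio were a constant $c$, then the L\'evy measure of $A_1-cA_2$ would vanish, giving $s_j=c\,a\cdot s$ on the support of $\Lambda$. This is impossible, because the support spans $\mathbb{R}^d$ and all $d\ge2$ coordinates of $a$ are positive. \hfill$\Box$

\section{Summary}
\label{sect-4}

We have characterized the non-negative losses for which the WIPM is a CAPM on more than a negligible set of portfolios. They are either bounded and elliptical, or of Pareto type with an index in $(1,2)$, and \eqref{example} gives models of the second kind that are simple to simulate. Agreement of the betas at high CTE levels alone already forces Pareto tails, unless the losses are bounded off a straight line. Agreement with the classical beta at those levels forces, in addition, an even index. Whether every measure $\Lambda$ belongs to a non-negative vector of Pareto type remains open.

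\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
Berk, J.B. (1997). Necessary conditions for the CAPM. Journal of Economic Theory, 73, 245--257.

\hang
Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cram\'er--Wold theorems. Journal of Theoretical Probability, 22, 683--710.

\hang
Cambanis, S., Keener, R. and Simons, G. (1983). On $\alpha$-symmetric multivariate distributions. Journal of Multivariate Analysis, 13, 213--233.

\hang
Chamberlain, G. (1983). A characterization of the distributions that imply mean-variance utility functions. Journal of Economic Theory, 29, 185--201.

\hang
Chambers, J.M., Mallows, C.L. and Stuck, B.W. (1976). A method for simulating stable random variables. Journal of the American Statistical Association, 71, 340--344.

\hang
Eaton, M.L. (1981). On the projections of isotropic distributions. Annals of Statistics, 9, 391--400.

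\hang
Eaton, M.L. (1986). A characterization of spherical distributions. Journal of Multivariate Analysis, 20, 272--276.

\hang
Fama, E.F. (1971). Risk, return, and equilibrium. Journal of Political Economy, 79, 30--55.

\hang
Framstad, N.C. (2015). Portfolio theory for $\alpha$-symmetric and pseudoisotropic distributions: $k$-fund separation and the CAPM. Journal of Probability and Statistics, 2015, Article 235452.

\hang
Framstad, N.C. (2026). Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

\hang
Furman, E., Kuznetsov, A. and Zitikis, R. (2018). Weighted risk capital allocations in the presence of systematic risk. Insurance: Mathematics and Economics, 79, 75--81.

\hang
Furman, E. and Zitikis, R. (2017). Beyond the Pearson correlation: heavy-tailed risks, weighted Gini correlations, and a Gini-type weighted insurance pricing model. ASTIN Bulletin, 47, 919--942.

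\hang
Gribkova, N. and Zitikis, R. (2017). Statistical foundations for assessing the difference between the classical and weighted-Gini betas. arXiv:1706.05510.

\hang
Hardin, C.D. (1982). On the linearity of regression. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 61, 293--302.

\hang
Hardin, C.D., Samorodnitsky, G. and Taqqu, M.S. (1991). Nonlinear regression of stable random variables. Annals of Applied Probability, 1, 582--612.

\hang
Hasebe, T., Simon, T. and Wang, M. (2020). Some properties of the free stable distributions. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 56, 296--325.

\hang
Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

\hang
Korevaar, J. (2004). Tauberian Theory: A Century of Developments. Springer, Berlin.

\hang
Ransford, T. (1995). Potential Theory in the Complex Plane. Cambridge University Press, Cambridge.

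\hang
Reznick, B. (1992). Sums of even powers of real linear forms. Memoirs of the American Mathematical Society, 96, No.~463.

\hang
Rva\v ceva, E.L. (1962). On domains of attraction of multi-dimensional distributions. Selected Translations in Mathematical Statistics and Probability, 2, 183--205.

\hang
Simon, T. (2010). Fonctions de Mittag-Leffler et processus de L\'evy stables sans sauts n\'egatifs. Expositiones Mathematicae, 28, 290--298.

\hang
Zolotarev, V.M. (1986). One-dimensional Stable Distributions. American Mathematical Society, Providence, RI.

\end{document}
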